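# On the set covering polytope: How much of a facet with coefficients in {0, 1, …, k} a small formulation can enforce

Claude

*Autonomous unpublished manuscript*

Sánchez-García, Sobrón and Vitoriano [18] studied the facets of the set covering polytope with coefficients in {0, 1, 2, 3}. We ask how large a linear extended formulation must be, in the worst case, to imply even $\alpha x\ge\beta$ for every facet $\alpha x\ge k$ with coefficients in $\{0,\dots,k\}$. For fixed $1<\beta\le k$, the exponent of the number $n$ of columns is exactly $\lceil\beta\rceil$, whatever polynomial dependence on the number $m$ of rows is allowed. Hence formulations of size $n^c m^{O(1)}$, $1\le c<k$, can guarantee the fraction $\lfloor c\rfloor/k$ of the right-hand side, and no more. The exponent of $m$ is also $\lceil\beta\rceil$ when $\beta\le2$ or $\beta>k-1$, which includes every case with $k=3$. For semidefinite formulations, the exponent of $n$ is of order $\beta$ once $\beta$ exceeds an absolute constant.

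**Keywords:** set covering, facets, extended formulations, nonnegative rank

## 1. Introduction

Let $A$ be an $m\times n$ 0–1 matrix with no zero row. A set of columns is a **cover** if every row has a 1 in one of them. The set covering problem is

$$(\mathbf{SC})\qquad \min\{cx \mid Ax\ge 1,\ x\in\{0,1\}^n\}.$$

We write $P_I(A)$ for the convex hull of its feasible points, and $P(A)=\{x\mid Ax\ge1,\ 0\le x\le 1\}$. A facet defining inequality $\alpha x\ge k$ of $P_I(A)$ with all $\alpha_j\in\{0,\dots,k\}$ will be called a **$k$-facet**. We put $[q]=\{1,\dots,q\}$.

Balas and Ng [3] described the 2-facets. Sánchez-García, Sobrón and Vitoriano [18] took the next step. To a set $S$ of rows they associate the inequality $\alpha^Sx\ge3$, where

$$\alpha^S_j=\begin{cases}0&\text{if column } j \text{ covers no row of } S,\\ 3&\text{if it covers all of } S,\\ 1&\text{if } j\in N_1,\\ 2&\text{otherwise.}\end{cases}\tag{1.1}$$

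Here $N_1$ is a largest set of columns, outside the first two cases, no two of which cover $S$. They give conditions for (1.1) to define a facet, and they report its use as a cut. We study what it costs to give a relaxation the strength of all such facets, or a prescribed part of that strength.

A **formulation** is a linear system, possibly with additional variables, whose projection $Q$ on the $x$-space contains $P_I(A)$. Its **size** is its number of inequalities. For real $\beta\le k$, let $\mathrm{xc}_{k,\beta}(A)$ be the least size of a formulation such that

$$\alpha x\ge\beta\quad\text{for all } x\in Q \text{ and all } k\text{-facets } \alpha x\ge k. \tag{1.2}$$

The closest earlier results are the following.

(1) For fixed $k$, $\mathrm{xc}_{k,k}(A)$ is polynomial in $m$ and $n$ (Bienstock and Zuckerberg [4]).

(2) The simpler construction in [5, 9] gives $\mathrm{xc}_{k,\beta}(A)\le(2mn)^{\lceil\beta\rceil-1}(m+2n)$. This bound makes no use of the room between $\lceil\beta\rceil$ and $k$.

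(3) For large fixed $k$, approximating the matching polytope on $m$ nodes within $1+1/k$ needs size $m^{\Omega(k)}$ (Sinha [19], extending Rothvoß [17]). The inequalities must be enforced almost exactly, and the constant in the exponent is not determined.

(4) Exponential lower bounds are known for stable set and related polytopes [10], also for approximations [16]. There the right-hand sides grow with the instance.

We show that the room left in (2) cannot be used. For all fixed $1<\beta\le k$ and $\varepsilon>0$, there are matrices with $m\le n^\varepsilon$ that need size $\Omega((n/\log n)^{\lceil\beta\rceil})$ (theorem 4.1). If $\beta\le2$ or $\beta>k-1$, there are also matrices with $n\le m^\varepsilon$ that need size $\Omega((m/\log m)^{\lceil\beta\rceil})$ (theorem 5.1). For $k=3$, both bounds are forced by facets of the form (1.1) alone. Finally, for $\beta$ above an absolute constant, semidefinite formulations can reduce the exponent of $n$ by at most a constant factor (theorem 6.1). The bounds are unconditional, and the matrices are obtained by the probabilistic method.

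The passage from a linear functional to a bound on nonnegative rank follows the scheme of Chan, Lee, Raghavendra and Steurer [7] and of [13]. Sunflowers were used for a related purpose in [14]. The use of parity systems in this setting comes from Göös, Jain and Watson [10].

## 2. Facets of $P_I(A)$ obtained from a template

**Definition 2.1.** Let $\Omega$ be a finite set with $|\Omega|\ge2$, and let $U$ be the matrix whose columns are the incidence vectors of all nonempty subsets of $\Omega$. A **$k$-template** is a function $\varphi$ on the subsets of $\Omega$, with $\varphi(\emptyset)=0$ and all other values in $[k]$, such that $\sum_T\varphi(T)x_T\ge k$ defines a facet of $P_I(U)$.

Let $S$ be a set of rows of $A$ indexed by $\Omega$. The **trace** of a column is the set of indices of the rows of $S$ that it covers. Giving each column of trace $T$ the coefficient $\varphi(T)$, we obtain a valid inequality $\varphi^Sx\ge k$ for $P_I(A)$. A cover is **tight** if it satisfies the inequality under discussion with equality.

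**Lemma 2.1.** Suppose that

(a) every nonempty subset of $\Omega$ is a trace;

(b) every row outside $S$ is covered by two columns of empty trace;

(c) each $T$ with $\varphi(T)=1$ is the trace of more columns than have coefficient 2.

Then $\varphi^Sx\ge k$ is a $k$-facet. If $k=3$, it has the form (1.1).

**Proof.** Every row has two ones, so $P_I(A)$ is full dimensional. Let $\gamma x=\gamma_0$ hold for all tight covers, and choose one representative column for each nonempty trace. A tight cover of $U$, together with all columns of empty trace, gives a tight cover of $A$. By (b), any one column of empty trace may be deleted from it, so $\gamma$ vanishes on these columns. Since $\varphi$ is a template, $\gamma_j=(\gamma_0/k)\varphi^S_j$ for every representative $j$. The representatives were arbitrary, so the inequality defines a facet.

Let $k=3$. Every nonempty $T$ belongs to a tight cover of $U$, for otherwise the facet would also lie in the hyperplane $x_T=0$. Hence $\varphi(T)=3$ exactly when $T=\Omega$, and $\varphi(T)=2$ implies $T\cup T'=\Omega$ for some $T'$ with $\varphi(T')=1$. No two columns of coefficient 1 cover $S$. A candidate for $N_1$ that contains a column of coefficient 2 must omit all columns of some such trace $T'$. By (c), it is smaller than the set of columns of coefficient 1. □

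**Lemma 2.2.** Let $k\ge2$.

(i) Let $w>k$, let $\Omega$ consist of the $(k-1)$-subsets of $[w]$, and put $T_j=\{\omega\in\Omega\mid j\notin\omega\}$. There is a $k$-template with $\varphi(T_j)=1$ for all $j\in[w]$.

(ii) If $r\ge2$ and $|\Omega|=(k-1)r+1$, then $\varphi(T)=\lceil |T|/r\rceil$ is a $k$-template.

**Proof.** (i) A family of sets $T_j$ covers $\Omega$ exactly when it has at least $k$ members. Thus $\sum_jx_{T_j}\ge k$ defines a facet for these $w$ columns. Add the other nonempty sets one at a time by sequential lifting: put $\varphi(T)=k-\mu$, where $\mu$ is the least weight of a family of earlier sets covering $\Omega\setminus T$. The inequality stays valid and gains a tight cover containing $T$, so it still defines a facet. For $\omega\in T$, the sets $T_j$, $j\in\omega$, cover $\Omega\setminus\{\omega\}$. Hence $0\le\mu\le k-1$.

(ii) Validity follows from $|\Omega|/r>k-1$. Call $T$ small if $1\le|T|\le r$, and let $\gamma x=\gamma_0$ hold for all tight covers. A partition of $\Omega\setminus\{i\}$ into $r$-sets, together with any small set containing $i$, is tight. Since all pairs are small, $\gamma$ has a common value $\gamma^*$ on the small sets, and $\gamma_0=k\gamma^*$. The complement of any nonempty $T$ can be partitioned into exactly $k-\varphi(T)$ small sets. Hence $\gamma_T=\varphi(T)\gamma^*$. □

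**Example 2.1.** For $k=3$ and $r=4$, template (ii) uses nine rows. A column has coefficient 1 if it covers one to four of them, 2 if it covers five to eight, and 3 if it covers all nine.

For completeness, we prove the known upper bound.

**Theorem 2.1** [5, 9]. For $0<\beta\le k$, $\mathrm{xc}_{k,\beta}(A)\le(2mn)^{\lceil\beta\rceil-1}(m+2n)$.

**Proof.** Put $Q_1=P(A)$ and

$$Q_{u+1}=\bigcap_{i=1}^m\operatorname{conv}\bigcup_{j:\,A_{ij}=1}\{x\in Q_u\mid x_j=1\}.$$

Each $Q_u$ contains $P_I(A)$. By Balas's formulation of a union [2], each step multiplies the size by at most $2mn$.

Let $\alpha x\ge b$ be valid, with $\alpha\ge0$ and $b$ integral. We claim that $\alpha x\ge\min\{b,u\}$ on $Q_u$. We may assume $b\ge1$. Then the support of some row $i$ lies in that of $\alpha$, which settles $u=1$. If $A_{ij}=1$, the inequality $\sum_{l\ne j}\alpha_lx_l\ge b-\alpha_j$ is valid. By induction, every $x\in Q_u$ with $x_j=1$ satisfies $\alpha x\ge\alpha_j+\min\{b-\alpha_j,u\}\ge\min\{b,u+1\}$. This proves the claim, and we take $u=\lceil\beta\rceil$. □

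## 3. A lower bound on nonnegative rank

The **nonnegative rank** of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the following form of Yannakakis's argument [20].

**Lemma 3.1.** Suppose that a formulation of size $R$ implies the inequalities $\alpha^ix\ge\beta$, and let $x^j$ be covers. Then the matrix $(\alpha^ix^j-\beta)$ has nonnegative rank at most $R+1$.

**Proof.** By Farkas's lemma, on the feasible set of the formulation $\alpha^ix-\beta$ is a nonnegative combination of the $R$ slacks and the constant 1. Evaluate this identity at a fixed preimage of each $x^j$. □

Let $E$ be a finite set and $Z=\{0,1\}^E$. We consider functions of $z=(z^1,\dots,z^u)\in Z^u$.

**Definition 3.1.** A function on $Z^u$ is **$(s,d)$-local** if there are $D\subseteq[u]$ and $J\subseteq E$, with $|D|\le s$ and $|J|\le d$, such that it depends only on the entries $z^i_e$ with $i\in D$ or $e\in J$. A linear functional $\Lambda$ on the functions on $Z^u$ is **$(s,d)$-positive** if $\Lambda(h)\ge0$ for every nonnegative $(s,d)$-local $h$.

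**Definition 3.2.** A **$K$-sunflower** in $[q]^I$ with **kernel** $J\subseteq I$ is a set of $K$ points that agree in each coordinate of $J$ and are pairwise different in each other coordinate.

The next lemma is the argument of Erdős and Rado [8].

**Lemma 3.2.** Let $|I|>d$ and $K\ge 2$. A subset of $[q]^I$ containing no $K$-sunflower with kernel of size at most $d$ has density at most $(K|I|/q)^{d+1}$.

**Proof.** We use induction on $d$, the case $d=-1$ being trivial. Take a maximal family of points of the subset that are pairwise different in every coordinate. It has fewer than $K$ members, and every point of the subset agrees with one of them in some coordinate. Thus the subset is covered by at most $K|I|$ slices, each with one coordinate fixed. After deleting that coordinate, apply the induction hypothesis to each slice. □

Given **tables** $\theta_{i,b}:E\times[q]\to\{0,1\}$ for $i\in[u]$ and $b\in[p]$, define $z(a,y)\in Z^u$ by

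$$z(a,y)^i_e=\theta_{i,a_i}(e,y_e),\qquad a\in[p]^u,\ y\in[q]^E .$$

**Theorem 3.1.** Let $s<u$ and $s<d<|E|$. Let $F\ge0$ be a function on $Z^u$ with $\Lambda(F)<0$ for some $(s,d)$-positive $\Lambda$. Put $q=\lceil p^{(s+2)/(d+1)}\rceil$. As $p\to\infty$, there are tables for which the matrix $F(z(a,y))$ has nonnegative rank $\Omega((p/\log p)^{s+1})$.

**Proof.** All expectations are uniform. After scaling, $0\le F\le1$ and $\Lambda(h)=\mathbb E(\Phi h)$ with $|\Phi|\le1$. Write $\Lambda(F)=-3\gamma$, and put $K=\lceil4\gamma^{-2}(u+|E|)\ln p\rceil$. Below, $Y$ always denotes a $K$-sunflower in $[q]^E$ with kernel of size at most $d$. Call $a$ **bad for $Y$** if the average of $\Phi(z(a,y))$ over $y\in Y$ is less than $-\gamma$.

*Choice of the tables.* We find tables such that

(i) $\mathbb E_{a,y}\,(\Phi F)(z(a,y))\le-2\gamma$;

(ii) for every $Y$, the points bad for $Y$ have density at most $\zeta=(Ku/p)^{s+1}$.

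Choose all entries independently and uniformly. The left side of (i) is at least $-1$ and has mean $-3\gamma$. By Markov's inequality, (i) holds with probability at least $\gamma$.

Fix $Y$, with kernel $J$, and a $K$-sunflower $X\subseteq[p]^u$ with kernel $D$, $|D|\le s$. Condition on all table entries with $i\in D$ or $e\in J$. The $K^2$ variables $\Phi(z(a,y))$, $a\in X$, $y\in Y$, now depend on disjoint sets of entries, so they are independent. The mean of each is the average of $\Phi$ over a set whose indicator is $(s,d)$-local, so it is nonnegative. By Hoeffding's inequality, all points of $X$ are bad for $Y$ with probability at most $\exp(-\gamma^2K^2/2)$.

Since $q\le p$, there are at most $p^{(u+|E|)K}$ pairs $(X,Y)$. By the choice of $K$, with probability tending to 1 this happens for no pair. Lemma 3.2 then gives (ii).

*The rank.* Let $F(z(a,y))=\sum_{l=1}^R b_l(a)v_l(y)$ with nonnegative factors. Normalize so that $\max v_l=1$. Then $b_l\le1$.

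Fix $l$. As long as the support of $v_l$ contains some $Y$, subtract the largest multiple of $\mathbf 1_Y$ that keeps the function nonnegative. The support shrinks at each step, so we arrive at

$$v_l=\sum_Yc_Y\mathbf 1_Y+v',\qquad c_Y\ge0,\quad 0\le v'\le1.$$

By lemma 3.2, the support of $v'$ has density at most $\xi=(K|E|/q)^{d+1}$. Put $w_Y=c_YKq^{-|E|}$, so that $\sum_Yw_Y\le\mathbb Ev_l\le1$. For every $a$,

$$\mathbb E_y\,\Phi(z(a,y))v_l(y)\ \ge\ -\gamma\,\mathbb Ev_l-\sum_{Y:\ a\text{ bad for }Y}w_Y-\xi .$$

Multiply by $b_l(a)$, average over $a$, and sum over $l$. Since $\sum_l\mathbb Eb_l\,\mathbb Ev_l\le1$, properties (i) and (ii) give

$$-2\gamma\ge-\gamma-R(\zeta+\xi).$$

As $\xi\le(K|E|)^{d+1}p^{-s-2}=o(\zeta)$, the bound on $R$ follows. □

## 4. Matrices with few rows

Fix $1<\beta\le k$ and put $s=\lceil\beta\rceil-1$. We use template (i) of lemma 2.2, with $E=\Omega$ and $u=s+1$, and we identify points of $Z$ with subsets of $\Omega$. Define

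$$f(z)=\sum_{i=1}^{s+1}\varphi(z^i)+\sum_{\omega\notin z^1\cup\dots\cup z^{s+1}}\varphi(\{\omega\}).\tag{4.1}$$

This is the weight of a cover of $\Omega$, so $f\ge k$.

The functional below describes $s$ sets of weight 1 and a last set that covers what they miss. The last set is always present when the first $s$ are inspected in full, but it is almost always empty when it is itself inspected in full.

**Lemma 4.1.** For every $d\ge1$ there are $w>\max\{d,k\}$ and an $(s,d)$-positive functional $\Lambda$ with $\Lambda(f-\beta)<0$.

**Proof.** Let $0<\delta<1$, $\Delta=d(k-1)$, $L=\lceil2^\Delta/\delta\rceil$ and $w=L^2$. We define five probability measures on pairs $X\subseteq Y\subseteq[w]$, all choices being uniform.

| | $Y$ | $X$ |
|---|---|---|
| $\lambda_1$ | an $L$-subset of $[w]$ | a one-element subset of $Y$ |
| $\lambda_2$ | an $L$-subset of $[w]$ | $\emptyset$ |
| $\lambda_3$ | $\emptyset$ | $\emptyset$ |
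| $\lambda_4$ | any subset of $[w]$ | $\emptyset$ |
| $\lambda_5$ | an $L$-subset of $[w]$ | any subset of $Y$ |

Put

$$\lambda'=\lambda_1-(1-\delta)\lambda_2+\delta\lambda_4,\qquad \lambda=\lambda_3+\lambda',$$

$$\nu=\delta(\lambda_2+\lambda_4+\lambda_5),\qquad\bar\lambda=\lambda_1+\lambda_2+\lambda_3+\lambda_4 .$$

Then $|\lambda|\le\bar\lambda$. For every $W\subseteq[w]$ with $|W|\le\Delta$, two facts hold.

(a) *The marginal of $\lambda$ on $(X,Y\cap W)$ is nonnegative.* Only $X=\emptyset$ needs checking. If $Y\cap W=\emptyset$, then $\lambda_3$ outweighs the negative term. A given nonempty value of $Y\cap W$ has probability at most $L/w\le\delta2^{-\Delta}$ under $\lambda_2$, so $\delta\lambda_4$ outweighs it.

(b) *The marginal of $\lambda'$ on $(X\cap W,Y)$ lies between 0 and that of $\nu$.* Condition $\lambda_1$, $\lambda_2$ and $\lambda_5$ on an $L$-set $Y$. Then $\lambda_1-(1-\delta)\lambda_2$ gives $X\cap W=\emptyset$ the weight $\delta-|Y\cap W|/L\in[0,\delta]$, which $\delta\lambda_2$ dominates. For $j\in Y\cap W$, it gives $X\cap W=\{j\}$ the weight $1/L\le\delta2^{-\Delta}$, which $\delta\lambda_5$ dominates.

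Map $s$ pairs $(X_i,Y_i)$ to the point $z$ with

$$z^i=\{\omega\mid\omega\cap X_i=\emptyset\}\quad(i\le s),\qquad z^{s+1}=\{\omega\mid\omega\text{ meets every }Y_i\}.$$

Let $\Lambda$ be integration, through this map, against

$$\lambda^{\otimes s}+\sum_{i=1}^s\bar\lambda^{\otimes(i-1)}\otimes\nu\otimes\bar\lambda^{\otimes(s-i)}.\tag{4.2}$$

*Positivity.* Let $h\ge0$ be $(s,d)$-local. There is an index $i$ such that $h$ depends on $z^i$ only through a set $J$ of at most $d$ coordinates. Let $W$ be the union of the members of $J$.

If $i=s+1$, then $h$ depends only on the pairs $(X_l,Y_l\cap W)$. By (a), $\lambda^{\otimes s}(h)\ge0$, and the other terms of (4.2) are nonnegative.

If $i\le s$, then $h$ depends on the $i$th pair only through $(X_i\cap W,Y_i)$. Split the $i$th factor of $\lambda^{\otimes s}$ into $\lambda_3+\lambda'$. Under $\lambda_3$ we have $z^{s+1}=\emptyset$, so $h$ depends only on the other sets $X_l$, and the contribution is nonnegative by (a). With the other pairs fixed, (b) gives $0\le\lambda'(h)\le\nu(h)$. So the contribution of $\lambda'$ is, in absolute value, at most that of the $i$th term of the sum in (4.2). Hence $\Lambda(h)\ge0$.

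*Value.* Since $X_i\subseteq Y_i$, the sets $z^1,\dots,z^{s+1}$ cover $\Omega$, and the second sum in (4.1) vanishes. The measure $\lambda$ gives weight 1 to $|X|=1$ and weight $2\delta$ to $X=\emptyset$. Thus

$$\lambda^{\otimes s}(\varphi(z^i))\le(1+2k\delta)(1+2\delta)^{s-1}\qquad(i\le s).$$

Splitting the first factor as above gives $\lambda^{\otimes s}(\varphi(z^{s+1}))\le3k\delta4^{s-1}$. The sum in (4.2) has total mass $3s\delta4^{s-1}$, and $f\le k(s+1)$ on its support. Therefore $\Lambda(f)\le s+O(\delta)$, with a constant depending only on $k$. Since $\Lambda(1)\ge1$ and $s<\beta$, a small $\delta$ gives the result. □

**Theorem 4.1.** Fix $1<\beta\le k$ and $\varepsilon>0$. There are matrices $A$ with $n\to\infty$ and $m\le n^\varepsilon$ such that

$$\mathrm{xc}_{k,\beta}(A)=\Omega\big((n/\log n)^{\lceil\beta\rceil}\big).$$

For $k=3$, this holds even if (1.2) is required only for facets of the form (1.1).

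**Proof.** Choose $d>s$ with $(s+2)/(d+1)<\varepsilon$. Apply lemma 4.1, and then theorem 3.1 with $F=f-\beta$. Let $A$ have row set $\Omega\times[q]$ and the following columns:

- the tables $\theta_{i,b}$, for $i\in[s+1]$ and $b\in[p]$;
- two copies of each unit vector;
- the incidence vector of $T\times[q]$, for each nonempty $T\subseteq\Omega$.

If this makes $B$ columns, add $B$ further copies of each column of the last kind with $\varphi(T)=1$. Then $n=\Theta(p)$, and $m=O(q)\le n^\varepsilon$ for large $p$.

For $y\in[q]^\Omega$, let $S(y)=\{(\omega,y_\omega)\mid\omega\in\Omega\}$. Lemma 2.1 applies to every $S(y)$. For $a\in[p]^{s+1}$, let the cover $x^a$ consist of the columns $\theta_{i,a_i}$ and one unit vector for each row that they leave uncovered. Then

$$\varphi^{S(y)}x^a-\beta=F(z(a,y)).$$

Lemma 3.1 and theorem 3.1 give the bound, since $s+1=\lceil\beta\rceil$. □

**Corollary 4.1.** Fix $k$ and a real number $c$ with $1\le c<k$. The largest $\beta$ such that $\mathrm{xc}_{k,\beta}(A)=O(n^cm^{C})$ for some constant $C$ and all $A$ is $\beta=\lfloor c\rfloor$.

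**Proof.** Theorem 2.1 attains this value. If $\beta>\lfloor c\rfloor$, then $\lceil\beta\rceil>c$, and we apply theorem 4.1 with $C\varepsilon<\lceil\beta\rceil-c$. □

**Example 4.1.** Let $k=3$. In the worst case, a formulation of size $n^{1.99}m^{O(1)}$ guarantees no more than $\alpha^Sx\ge1$ for the facets (1.1), which $P(A)$ already gives. One of size $n^{2.99}m^{O(1)}$ guarantees no more than $\alpha^Sx\ge2$.

## 5. Matrices with few columns

We now let the tables describe rows. There is no longer room for a unit column for each row, so a parity system will ensure that the rows are covered.

Let $\varphi$ be a template on $\Omega=[t]$. Fix a family of sets $T$ with $|T|\ge2$ and $\varphi(T)=1$, called **blocks**. A **packing** is a family of at most $s$ pairwise disjoint blocks.

**Definition 5.1.** A **design of order $s$** consists of nonnegative weights $c$ and $\pi$ on the packings, with $c(\emptyset)=1$, such that

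(D1) if $|\sigma|<s$ and $i\notin\bigcup\sigma$, then $\sum_Tc(\sigma\cup\{T\})=c(\sigma)$, where $T$ runs over the blocks that contain $i$ and are disjoint from $\bigcup\sigma$;

(D2) $\sum_{\tau\supseteq\sigma}\pi(\tau)\ge c(\sigma)$ for every $\sigma\neq\emptyset$.

Its **value** is $\sum_\tau|\tau|\pi(\tau)$.

**Lemma 5.1.** Template (i) has a design of order 1 and value $w/(w-k+1)$. Template (ii) has a design of order $s=k-1$ and value $s\prod_{l=1}^s(1+1/(lr))$.

**Proof.** In case (i), take the blocks $T_j$, with $c(\{T_j\})=\pi(\{T_j\})=1/(w-k+1)$. Each point lies in $w-k+1$ blocks.

In case (ii), take all $r$-sets as blocks, and put

$$c(\sigma)=\prod_{l=0}^{|\sigma|-1}\binom{t-lr-1}{r-1}^{-1}.$$

Counting blocks gives (D1). Consider a uniformly random packing of size $s$, conditioned on containing $l$ given blocks. A given remaining point is left out with probability $1/(t-lr)$, and otherwise its block is uniform. So the packing contains $\sigma$ with probability $c(\sigma)\prod_{l<|\sigma|}(1-1/(t-lr))$. As $t=sr+1$, (D2) holds if $\pi$ is this distribution multiplied by $\prod_{l=1}^s(1+1/(lr))$. □

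For $r=2$, the weights $c$ are the familiar ones for matchings in an odd clique [12, 15].

For a packing $\tau$, let $\hat\tau$ be the partition of $[t]$ obtained by adding singletons, and let $\tau_D$ be the family of its parts that meet $D\subseteq[t]$. By Möbius inversion, there are real numbers $\mu(\tau)$ with $\sum_{\tau\supseteq\sigma}\mu(\tau)=c(\sigma)$ for all packings $\sigma$.

**Lemma 5.2.** Let $|D|\le s$, and let $\rho$ be one of the families $\tau_D$. Then $\sum_{\tau:\,\tau_D=\rho}\mu(\tau)$ is 0 if $\rho$ contains a singleton, and $c(\rho)$ otherwise.

**Proof.** For $X$ disjoint from $\bigcup\sigma$, let $M(\sigma,X)$ be the sum of $\mu(\tau)$ over the packings $\tau\supseteq\sigma$ whose blocks avoid $X$. The sum in question is $M(\sigma,X)$, where $\sigma$ consists of the blocks of $\rho$ and $X$ is the union of its singletons. Here $|\sigma|+|X|\le s$.

We have $M(\sigma,\emptyset)=c(\sigma)$. For $i\in X$ and $X'=X\setminus\{i\}$,

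$$M(\sigma,X)=M(\sigma,X')-\sum_TM(\sigma\cup\{T\},X'),$$

where $T\ni i$ runs over the blocks disjoint from $X'\cup\bigcup\sigma$. This vanishes by (D1) if $X'=\emptyset$, and by induction on $|X|$ otherwise. □

Let $G=(V,E)$ be a connected graph with a distinguished vertex $v_0$, and let $E(v)$ be the set of edges at $v$. An assignment of bits to $E(v)$ **violates** $v$ if its sum is even for $v=v_0$, or odd for $v\ne v_0$. For $z\in Z$, let $O(z)$ be the set of violated vertices. This set always has odd size, and every set $O$ of odd size occurs. Let $\kappa_O$ be the uniform distribution on $\{z\mid O(z)=O\}$.

**Lemma 5.3.** Let $G$ be a square grid with more than $d$ vertices per side, and let $J\subseteq E$, $|J|\le d$. There is $W\subsetneq V$ with $|W|\le d^2$ such that the marginal of $\kappa_O$ on $J$ depends only on $O\cap W$.

**Proof.** Let $W$ consist of the vertices whose horizontal and vertical grid lines both contain an edge of $J$. The lines containing no edge of $J$ lie in one component of $G-J$, and they cover $V\setminus W$. If odd sets $O$ and $O'$ agree on $W$, their symmetric difference is an even subset of this component. It is therefore the set of odd-degree vertices of some edge set disjoint from $J$. Flipping these edges carries $\kappa_O$ to $\kappa_{O'}$. □

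For $z\in Z^t$, put

$$f(z)=\sum_{v\in V}\varphi(\{i\mid v\in O(z^i)\}).\tag{5.1}$$

No $O(z^i)$ is empty, so these sets cover $[t]$ and $f\ge k$.

**Lemma 5.4.** Suppose that $\varphi$ has a design of order $s$ and value less than $\beta$. For every $d\ge1$ and every sufficiently large grid, there is an $(s,d)$-positive $\Lambda$ with $\Lambda(f-\beta)<0$.

**Proof.** Let $\Delta=d^2$, let $L$ be a large odd integer, and put $\mathcal L=\{1,L,\dots,L^\Delta\}$ and $R=L^{\Delta+1}$. Assign pairwise disjoint sets $V_T\subseteq V$ of size $R$ to all blocks and singletons $T$.

For a packing $\tau$ and $\ell\in\mathcal L^{\hat\tau}$, let $\mathbb E_{\tau,\ell}$ denote expectation in the following experiment. Choose independently a uniform $\ell_T$-subset $O_T\subseteq V_T$ for each $T\in\hat\tau$. Then draw each $z^i$ independently from $\kappa_{O_T}$, where $T$ is the part containing $i$. Any unspecified entries of $\ell$ are taken to be 1. Clearly

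$$\mathbb E_{\tau,\ell}f=\sum_{T\in\hat\tau}\varphi(T)\ell_T.\tag{5.2}$$

The Lagrange weights $g(l)=\prod_{l'\in\mathcal L\setminus\{l\}}l'/(l'-l)$ satisfy

$$\sum_{l\in\mathcal L}g(l)P(l)=P(0)\quad\text{for all polynomials } P \text{ of degree at most }\Delta.\tag{5.3}$$

As $L\to\infty$, $g(L^j)=(-1)^j(1+o(1))L^{-j(j+1)/2}$. For a vector $\ell$, put $g(\ell)=\prod_Tg(\ell_T)$. Let $\ell^T$ have entry $L$ at $T$ and 1 elsewhere. Call $\ell$ **minor** if it is neither the all-ones vector nor of the form $\ell^T$. A minor $\ell$ has an entry at least $L^2$ or two entries equal to $L$, so $|g(\ell)|\max_T\ell_T=O(1/L)$.

Choose $\eta>0$ such that $1+\eta$ times the value of the design is less than $\beta$. Define $\Lambda=\Gamma_0+\Gamma_1+\Gamma_2$, where

$$\Gamma_0=\sum_\tau\mu(\tau)\sum_{\ell\in\mathcal L^{\hat\tau}}g(\ell)\,\mathbb E_{\tau,\ell},\qquad \Gamma_1=\frac{1+\eta}{L}\sum_\tau\pi(\tau)\sum_{T\in\tau}\mathbb E_{\tau,\ell^T},$$

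$$\Gamma_2=2\sum_\sigma c(\sigma)\sum_{\ell\in\mathcal L^\sigma\text{ minor}}|g(\ell)|\,\mathbb E_{\sigma,\ell}.$$

*Value.* By (5.2) and (5.3), $\Gamma_0(1)=1$ and $\Gamma_0(f)=0$. As $L\to\infty$, $\Gamma_1(f)$ tends to $1+\eta$ times the value, and $\Gamma_2(f)\to0$. Hence $\Lambda(1)\ge1$ and $\Lambda(f)<\beta$ for large $L$.

*Positivity.* Let $h\ge0$ be $(s,d)$-local, with sets $D$ and $J$, and take $W$ from lemma 5.3. Given the sets $O(z^i)$, the conditional mean of $h$ is a nonnegative function of $O(z^i)$ for $i\in D$ and of $O(z^i)\cap W$ for $i\notin D$. Every subset of $W$ can occur as such an intersection, because $W\ne V$.

For $\rho=\tau_D$ and $\ell\in\mathcal L^\rho$, let $h[\rho,\ell]\ge0$ be the mean of this function when the sets $O_T$, $T\in\rho$, are drawn as above and $O(z^i)\cap W=\emptyset$ for all $i\notin\bigcup\rho$.

A part $T\in\hat\tau\setminus\rho$ affects $\mathbb E_{\tau,\ell}h$ only through $O_T\cap W$. Let $b=|W\cap V_T|$. The probability that $O_T\cap W$ is a given $j$-subset of $W\cap V_T$ equals

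$$(\ell_T)_j\,(R-\ell_T)_{b-j}\,/\,(R)_b,$$

in falling factorials. This is a polynomial in $\ell_T$ of degree at most $\Delta$. Its value at 0 is 1 if $j=0$, and 0 otherwise. So (5.3) and lemma 5.2 give

$$\Gamma_0(h)=\sum_\rho c(\rho)\sum_{\ell\in\mathcal L^\rho}g(\ell)\,h[\rho,\ell],\tag{5.4}$$

where $\rho$ runs over the packings that cover $D$ and whose blocks all meet $D$.

If such a $\rho$ is contained in $\tau$, then $\rho=\tau_D$. For $\ell\in\mathcal L^\rho$, each remaining part of $\hat\tau$ draws a single vertex, and all these vertices avoid $W$ with probability at least $1-\Delta/R$. Hence

$$\mathbb E_{\tau,\ell}h\ge(1-\Delta/R)\,h[\rho,\ell].\tag{5.5}$$

The terms of (5.4) with all-ones $\ell$ are nonnegative. Since $|g(\ell^T)|=(1+o(1))/L$, (D2) and (5.5) show that $\Gamma_1(h)$ outweighs the terms with $\ell=\ell^T$ when $L$ is large. By (5.5) with $\tau=\rho$, $\Gamma_2(h)$ outweighs the minor terms. Thus $\Lambda(h)\ge0$. □

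**Theorem 5.1.** Fix $\varepsilon>0$ and $1<\beta\le k$, with $\beta\le2$ or $\beta>k-1$. There are matrices $A$ with $m\to\infty$ and $n\le m^\varepsilon$ such that

$$\mathrm{xc}_{k,\beta}(A)=\Omega\big((m/\log m)^{\lceil\beta\rceil}\big).$$

For $k=3$, this holds even if (1.2) is required only for facets of the form (1.1).

**Proof.** Here $s=\lceil\beta\rceil-1$ is 1 or $k-1$. By lemma 5.1 with $w$ or $r$ large, some $k$-template on $t>s$ points has a design of order $s$ and value less than $\beta$. Choose $d>s$ with $4(s+2)/(d+1)<\varepsilon$. Apply lemma 5.4, and then theorem 3.1 with $u=t$ and $F=f-\beta$.

Let $A$ have row set $[t]\times[p]$ and the following columns:

- for $v\in V$ and $\psi\in[q]^{E(v)}$, a column $(v,\psi)$, which covers row $(i,b)$ if the bits $\theta_{i,b}(e,\psi_e)$, $e\in E(v)$, violate $v$;
- for each $i$, each binary position and each digit, two columns covering exactly the rows $(i,b)$ in which $b$ has that digit in that position;
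- the incidence vector of $T\times[p]$, for each nonempty $T\subseteq[t]$.

Add copies of the columns of the last kind as in theorem 4.1. Then $m=tp$, and $n=O(q^4+\log p)\le m^\varepsilon$ for large $p$.

For $a\in[p]^t$, lemma 2.1 applies to $S(a)=\{(i,a_i)\mid i\in[t]\}$, the columns of the second kind providing (b). For $y\in[q]^E$, let $x^y$ consist of the columns $(v,y|_{E(v)})$, $v\in V$. It is a cover, because every point of $Z$ violates some vertex. By (5.1),

$$\varphi^{S(a)}x^y-\beta=F(z(a,y)),$$

and we conclude as before. □

**Example 5.1.** The design for the template of example 2.1 has value $2\cdot\frac54\cdot\frac98=\frac{45}{16}$. So the facets (1.1) with $|S|=9$ already force size $\Omega((m/\log m)^3)$ when $45/16<\beta\le3$.

The preprint [5, theorem 3] states the count $O(mn^2+km^{k-1}n^k)$ for both the variables and the constraints of its formulation. Theorem 5.1 shows that no formulation can have so few constraints. The construction in [5] copies $Ax\ge1$ into every branch, which accounts for the missing factor $m$.

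## 6. Semidefinite formulations

Define $\mathrm{sxc}_{k,\beta}(A)$ in the same way as $\mathrm{xc}_{k,\beta}(A)$, using formulations given by a linear matrix inequality, whose size is the order of the matrix. Lemma 3.1 holds for them with positive semidefinite rank in place of nonnegative rank [6, 11].

For $F\ge0$ on $\{0,1\}^E$, let $\deg_{\rm sos}F$ be the least $d$ such that $F$ is a sum of squares of polynomials of degree at most $d/2$. We use two published results.

(S1) (Grigoriev [12], applied to 2-connected expanders.) There are absolute constants $r$ and $c_0>0$ such that, for every large $\beta$, some 2-connected graph with fewer than $\beta$ vertices and degrees at most $r$ has $\deg_{\rm sos}(|O(z)|-\eta)\ge c_0\beta$ for all $0<\eta\le1$.

(S2) (Lee, Raghavendra and Steurer [13].) Fix $F$ with $\deg_{\rm sos}F=d+2$. The matrix $F(\xi\circ y)$, where $\xi\in\{0,1\}^q$ and $y:E\to[q]$ is injective, has positive semidefinite rank $\Omega((q/\log q)^{d/4})$.

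**Theorem 6.1.** There are absolute constants $c,\beta_0>0$ with the following property. For all fixed $\beta_0\le\beta\le k$, there are matrices with $n\to\infty$, $m=O(\log n)$ and $\mathrm{sxc}_{k,\beta}(A)\ge n^{c\beta}$.

**Proof.** Take the graph of (S1), and let $s<\beta$ be its number of vertices. The columns are the pairs $(v,\psi)$ with $\psi:E(v)\to[q+2]$, together with $k$ extra columns. For any map $y$ on $E$, call the set $C_y=\{(v,y|_{E(v)})\mid v\in V\}$ **consistent**.

As in colour coding [1], a random choice gives $O(\log q)$ maps $h:[q+2]\to[kr]$ such that every set of at most $kr$ values is mapped injectively by one of them. Let $h$ send $(v,\psi)$ to $(v,h\circ\psi)$ and fix the extra columns. For each $h$, and each set $B$ of fewer than $k$ images that contains no consistent set, create a row with a 1 in column $j$ exactly when $h(j)\notin B$. Then $m=O(\log n)$, and every row has at least two ones.

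A set $C$ of columns is a cover exactly when each $h(C)$ has at least $k$ elements or contains a consistent set. Thus every $C_y$ is a cover, and so are any $k-1$ extra columns together with one other column. Conversely, a cover with fewer than $k$ columns contains some $C_y$, as we see by taking $h$ injective on the values occurring in it.

Extend $\xi\in\{0,1\}^q$ by $\xi_{q+1}=0$ and $\xi_{q+2}=1$. Let $\alpha^\xi$ give coefficient $k-s+1$ to $(v,\psi)$ if $\xi\circ\psi$ violates $v$, and coefficient 1 to every other column. The weight of $C_y$ is

$$s+(k-s)\,|O(\xi\circ y)|\ge k,\tag{6.1}$$

so $\alpha^\xi x\ge k$ is valid.

Let $\gamma x=\gamma_0$ hold for all tight covers. Those with at least $k-1$ extra columns show that $\gamma_j=\gamma_0/k$ for all columns of coefficient 1. Since $G-v$ is connected, any other column $(v,\psi)$ extends, using the values $q+1$ and $q+2$, to some $C_y$ with $O(\xi\circ y)=\{v\}$. This cover is tight. Hence $\gamma=(\gamma_0/k)\alpha^\xi$, and the inequality is a $k$-facet.

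Subtracting $\beta$ from the weight in (6.1) gives $F(\xi\circ y)$, where $F(z)=(k-s)(|O(z)|-\eta)$ and $\eta=(\beta-s)/(k-s)\in(0,1]$. By (S1) and (S2), the size is $\Omega((q/\log q)^{(c_0\beta-2)/4})$. Since $n=O(q^r)$, the theorem follows. □

## 7. Conclusions

We have determined how much of a $k$-facet a linear formulation can guarantee when the exponent of $n$ is prescribed and the dependence on $m$ is polynomial. Up to $k$, each whole power of $n$ gives one unit of the right-hand side, and a fraction of a power gives nothing. For the facets with coefficients in {0, 1, 2, 3} studied in [18], the same rule holds for the powers of $m$. The bounds concern a single formulation that must serve for all cost vectors, so they do not limit cuts generated for one objective.

Two questions are not settled here: the exact exponent of $m$ when $2<\beta\le k-1$, and the exact exponent for semidefinite formulations. By lemma 5.4, the first would be answered by $k$-templates with designs of order $s$ and value arbitrarily close to $s$.
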